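\documentclass[oneside,english,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title[Abadie condition without uniformity]{Abadie condition for infinite programming problems under constant rank without uniformity assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

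\begin{abstract}
We study systems of countably many smooth equations and inequalities on a Banach space, given by the coordinates of a mapping into a space with a shrinking unconditional basis. For Hilbert target spaces, Bednarczuk, Le\'sniewski and Rutkowski derived the Abadie condition from a constant rank condition and a uniformity hypothesis on the inequalities. We show that their hypotheses force the linearized cone to be finite-dimensional modulo its lineality space. We then replace uniformity of the active inequalities by a weaker condition on their derivatives at the reference point. This condition holds whenever the Hurwicz set is weakly* closed, and it cannot be omitted. For reflexive target spaces we deduce a necessary and sufficient condition for the Lagrange multiplier rule. The proof rests on a description of the linearized cone by its exposed directions.
\end{abstract}
\maketitle

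\section{Introduction}

Let $E$ and $F$ be real Banach spaces, let $(b_i)_{i\in\N}$ be a Schauder basis of $F$ with coefficient functionals $b_i^*$, and let $G:E\to F$ be of class $C^1$. Put $g_i:=b_i^*\circ G$ and fix a partition $\N=I_0\cup I_1$. We are concerned with the problem
\begin{equation}\tag{$P$}\label{P}
\operatorname{Minimize}_{x\in\cF}f_0(x),\qquad
\cF=\left\{x\in E\ \Big|\ \begin{array}{ll} g_i(x)=0,& i\in I_0,\\ g_i(x)\le0,& i\in I_1\end{array}\right\}.
\end{equation}
Fix $x_0\in\cF$ and write $a_i:=Dg_i(x_0)$ and $I:=\{i\in I_1\mid g_i(x_0)=0\}$. The \emph{linearized cone} at $x_0$ and its lineality space are
\[
\Gamma:=\{d\in E\mid a_id=0,\ i\in I_0,\ \ a_id\le0,\ i\in I\},\qquad N:=\Gamma\cap(-\Gamma).
\]
For $d\in\Gamma$ let $J(d):=\{i\in I_0\cup I\mid a_id=0\}$. The tangent cone $\cT_\cF(x_0)$ is always contained in $\Gamma$. Our subject is the \emph{Abadie condition} $\cT_\cF(x_0)=\Gamma$.

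For finitely many constraints it follows from the constant rank condition of Janin \cite{Janin} and from the relaxed condition of Minchenko and Stakhovski \cite{MS}; see \cite{BLR1} for Banach spaces $E$. Infinitely many equations were treated through the Rank Theorem by Blot \cite{Blot}. For infinitely many inequalities the closest result is the following theorem of Bednarczuk, Le\'sniewski and Rutkowski. Their condition RCRCQ+ is recalled in Section \ref{s:rank}.

\begin{theorem}[{\cite[Theorem 7.4]{BLR2}}]\label{t:old}
Let $F$ be a Hilbert space whose basis $(b_i)$ is Besselian and Hilbertian, that is, equivalent to the canonical basis of $\ell_2$. Suppose that RCRCQ+ holds at $x_0$, together with
\begin{itemize}
\item[(H1)] whenever $d\in\Gamma$ and $r:(0,1)\to E$ satisfies $r(t)=o(t)$, there is $\eps_0>0$ with $g_i(x_0+td+r(t))\le0$ for all $i\in I_1\setminus J(d)$ and $t\in(0,\eps_0)$.
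\end{itemize}
Then $\cT_\cF(x_0)=\Gamma$. Moreover, each $d\in\Gamma$ admits $r(t)=o(t)$ such that, for small $t$, the point $x_0+td+r(t)$ is feasible and the functions $g_i$, $i\in J(d)$, vanish at it.
\end{theorem}

Hypothesis (H1) asks for one $\eps_0$ that serves infinitely many nonlinear constraints. This is a severe restriction. We prove that the assumptions of Theorem \ref{t:old} force $\Gamma/N$ to be finite-dimensional (Proposition \ref{p:H1}). They exclude, for instance, the nonpositive cone of $\ell_2$ at the origin.

Our main result, Theorem \ref{t:main}, contains Theorem \ref{t:old} and improves it in three respects.
\begin{enumerate}
\item For the active inequalities, (H1) is replaced by a weaker condition (H0) that involves only the functionals $a_i$. It allows $\Gamma/N$ to be infinite-dimensional. No equicontinuity of the normalized gradients is assumed, and no common bound for the regularity constants of the subsystems.
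\item The space $F$ may be any Banach space with a shrinking unconditional basis, for example $c_0$ or $\ell_p$ with $1<p<\infty$. The space $E$ is arbitrary, and kernels need not be complemented.
\item RCRCQ+ is replaced by a weaker rank condition, RCRCQ, in which the neighbourhood may depend on the subsystem.
\end{enumerate}
Condition (H0) holds whenever the Hurwicz set, the image of the multiplier cone under $DG(x_0)^*$, is weakly* closed. In \cite[Section 8]{BLR2} this closedness is assumed in addition to (H1) to obtain Lagrange multipliers. We show that it makes (H1) superfluous for the active constraints, and that for reflexive $F$ it is then equivalent to the multiplier rule (Theorem \ref{t:KKT}). Condition (H0) cannot be omitted, even for $E=\R^2$ under RCRCQ+. Some assumption on the inactive constraints is also unavoidable. We use either the restriction of (H1) to these constraints, or a rank condition together with a condition on their derivatives (Theorem \ref{t:inactive}).

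Other qualifications for infinite systems are based on asymptotic KKT conditions \cite{BKMW}, or are of Mangasarian--Fromovitz type \cite{MN,BLR3}. The latter allow arbitrary index sets, but require a direction $h$ with $\sup_{i\in I}a_ih<0$. No such direction exists in \eqref{P} when $F=\ell_2$ with its canonical basis and $I$ is infinite, since $a_ih\to0$.

The proof has a linear and a nonlinear part. In the linear part we show that $\Gamma$ is generated by its exposed directions, and that each of them leads to a finite-dimensional problem. The first step, Lemma \ref{l:baire}, is a Banach space relative of Casazza's description of frames with the subframe property \cite{Cas}. In the nonlinear part we follow edges of finite subsystems along integral curves and pass to the limit by compactness. The idea that constant rank preserves the structure of a finitely generated cone is known, see \cite{Lu,AS}.

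Section \ref{s:prel} fixes notation, and Section \ref{s:rank} introduces RCRCQ. Section \ref{s:lin} contains the linear part of the argument, and Sections \ref{s:dep} and \ref{s:det} the nonlinear part. The main result is proved in Section \ref{s:main} and applied to Lagrange multipliers in Section \ref{s:KKT}.

\section{Preliminaries}\label{s:prel}

Throughout the paper \emph{the basis $(b_i)$ is unconditional and shrinking} (see \cite{AK}). We identify $y\in F$ and $\lambda\in F^*$ with the sequences $y_i=b_i^*(y)$ and $\lambda_i=\lambda(b_i)$. Order, modulus and support are understood coordinatewise. After an equivalent renorming,
\begin{equation}\label{solid}
y\in F,\ |z|\le|y|\quad\Longrightarrow\quad z\in F,\ \|z\|\le\|y\|,
\end{equation}
and the same holds in $F^*$.

For $J\subset\N$ let $F_J$ and $F_J^*$ be the subspaces of $F$ and $F^*$ of sequences supported in $J$. We write $P_J$ for the coordinate projection onto either of them. The space $F_J^*$ is the dual of $F_J$. Put $[n]:=\{1,\dots,n\}$. The shrinking property means that $P_{[n]}\lambda\to\lambda$ in norm for every $\lambda\in F^*$. For $y\in F$, the set $\{z\mid |z|\le|y|\}$ is compact, because its elements have uniformly small tails. We write
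\[
G_J:=P_J\circ G:E\to F_J,\qquad A_J:=DG_J(x_0),
\]
so that $N=\ker A_{I_0\cup I}$. Open balls are denoted by $\B(x,\rho)$.

\begin{definition}
The \emph{tangent cone} $\cT_\cF(x_0)$ consists of all limits of $(x_k-x_0)/t_k$ with $x_k\in\cF$ and $t_k\downarrow0$. The \emph{Clarke tangent cone} $\cT^C_\cF(x_0)$ consists of all $d$ such that $\dist(x+td,\cF)/t\to0$ as $t\downarrow0$ and $x\to x_0$ in $\cF$.
\end{definition}

The cone $\cT^C_\cF(x_0)$ is closed and convex, and $\cT^C_\cF(x_0)\subset\cT_\cF(x_0)\subset\Gamma$.

\begin{definition}
A direction $d\in\Gamma\setminus N$ is
\begin{enumerate}
\item \emph{extreme} if $d=d'+d''$ with $d',d''\in\Gamma$ implies $d'\in\R_+d+N$;
\item \emph{exposed} if some $\xi\in E^*$ satisfies $\xi\le0$ on $\Gamma$ and $\Gamma\cap\ker\xi=\R_+d+N$;
\item \emph{determined} if $\Gamma\cap\ker A_{J(d)}=\R_+d+N$.
\end{enumerate}
\end{definition}

Thus a determined direction spans an edge of $\Gamma$ that is obtained by turning some inequalities into equations. Exposed directions and determined directions are extreme. For finite systems the three notions coincide.

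We shall use three classical theorems.

\begin{theorem}[Ljusternik--Graves, see \cite{DR}]\label{t:LG}
Let $Y$ be a Banach space, $U\subset E$ open, and $\Phi:U\to Y$ of class $C^1$, with $D\Phi(\bar x)$ onto for some $\bar x\in U$. There are $\kappa>0$ and open neighbourhoods $U'\subset U$ of $\bar x$ and $W$ of $\Phi(\bar x)$ such that for every $x\in U'$:
\begin{itemize}
\item[(a)] each $y\in W$ equals $\Phi(x')$ for some $x'\in U$ with $\|x'-x\|\le\kappa\|y-\Phi(x)\|$;
\item[(b)] each $v\in Y$ equals $D\Phi(x)h$ for some $h$ with $\|h\|\le\kappa\|v\|$.
\end{itemize}
\end{theorem}

\begin{theorem}[Ekeland, see \cite{DR}]\label{t:Ek}
Let $\psi\ge0$ be continuous on a closed set $M\subset E$, and let $x\in M$. There is $z\in M$ with $\psi(z)\le\psi(x)$ and $\psi(z')\ge\psi(z)-\frac12\|z'-z\|$ for all $z'\in M$.
\end{theorem}

\begin{theorem}[Mazur, see \cite{Ph1}]\label{t:Mazur}
A continuous convex function on a separable Banach space is G\^ateaux differentiable on a dense set.
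\end{theorem}

\section{Relaxed Constant Rank Constraint Qualification}\label{s:rank}

\begin{definition}\label{d:R}
Let $I\subset I_*\subset I_1$. We say that \emph{RCRCQ holds for $I_*$} at $x_0$ if for every $J$ with $I_0\subset J\subset I_0\cup I_*$ there are a set $B\subset J$ and an open neighbourhood $V$ of $x_0$, both depending on $J$, such that
\begin{enumerate}
\item $A_B$ maps $E$ onto $F_B$, and $\ker A_B=\ker A_J$;
\item for every finite $Z\subset I_0\cup I_*$, the restrictions of $Dg_i(x)$, $i\in Z$, to $\ker DG_B(x)$ have the same rank for all $x\in V$.
\end{enumerate}
When $I_*$ is not mentioned, we mean $I_*=I$.
\end{definition}

For finite systems this is the condition of \cite{MS,BLR1}. By (1) and the open mapping theorem, there are constants $c_J$ with
\begin{equation}\label{cJ}
\dist(h,\ker A_J)\le c_J\|A_Bh\|\le c_J\|A_Jh\|,\qquad h\in E.
\end{equation}
Hence each of these operators $A_J$ has closed range. The constants $c_J$ need not be bounded.

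The condition RCRCQ+ of \cite[Definition 6.1]{BLR2} requires a single neighbourhood $V$ of $x_0$ such that every $J$ with $I_0\subset J\subset I_0\cup I$ contains a set $B$ with the following properties:
\begin{itemize}
\item[(i)] for $x\in V$, $(Dg_i(x))_{i\in B}$ is a basis of the closed span of $(Dg_i(x))_{i\in J}$;
\item[(ii)] for $x\in V$, an isomorphism $z_x$ of the closed spans maps $Dg_i(x)$ to $a_i$, $i\in B$;
\item[(iii)] $A_B$ has closed range;
\item[(iv)] the coefficient functionals of $(a_i)_{i\in B}$ are given by elements of $E$;
\item[(v)] the basis $(a_i)_{i\in B}$ is shrinking, boundedly complete and Besselian.
\end{itemize}

\begin{proposition}\label{p:plus}
RCRCQ+ implies the following condition, which in turn implies RCRCQ.
\begin{itemize}
\item[$(*)$] There is an open ball $V$ centred at $x_0$ such that every $J$ with $I_0\subset J\subset I_0\cup I$ contains a set $B$ for which $DG_B(x)$ is onto $F_B$ and $\ker DG_B(x)=\ker DG_J(x)$, for all $x\in V$.
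\end{itemize}
\end{proposition}

\begin{proof}
Assume RCRCQ+, with $V$ a ball. By (iv), the range of $A_B$ contains all $b_i$, $i\in B$. By (iii), $A_B$ is onto, so $A_B^*$ is bounded below. By (ii), $z_x\circ DG_B(x)^*=A_B^*$ on $F_B^*$. Hence $DG_B(x)^*$ is bounded below and $DG_B(x)$ is onto. The kernels agree by (i). This proves $(*)$.

Assume $(*)$ and put $N_J(x):=\ker DG_J(x)$. The rank in Definition \ref{d:R}(2) equals $\dim N_J(x)/N_{J\cup Z}(x)$. We may add the elements of $Z$ one at a time. So it suffices to show, for $J'=J\cup\{i\}$, that the equality $N_J(x)=N_{J'}(x)$ holds everywhere or nowhere in $V$.

Fix $\bar x\in V$. Apply Theorem \ref{t:LG}(b) at $\bar x$ to the maps $G_B$ associated with $J$ and with $J'$. By continuity of $DG$, the following holds for all $x,x'$ near $\bar x$: every $h\in N_J(x')$ is within $\|h\|/4$ of an element of $N_J(x)$, and likewise for $J'$. Suppose $N_J(x)=N_{J'}(x)$. Passing from $x'$ to $x$ and back, we get
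\[
\dist(h,N_{J'}(x'))\le\left(\tfrac14+\tfrac14\cdot\tfrac54\right)\|h\|=\tfrac9{16}\|h\|,\qquad h\in N_J(x').
\]
By Riesz's lemma, $N_J(x')=N_{J'}(x')$. So the set where equality holds is open and closed in the connected set $V$.
\end{proof}

\section{Closed projections and exposed directions}\label{s:lin}

Until Theorem \ref{t:lin}, $R$ denotes a subspace of $F$ such that
\begin{equation}\label{closed}
P_JR\text{ is closed for every }J\subset\N.
\end{equation}
In particular $R$ is closed. Let $R^\perp\subset F^*$ be its annihilator. The closed range theorem, applied to $P_J|_R$, gives
\begin{equation}\label{crt}
\{\mu|_R\mid\mu\in F_J^*\}=\{f\in R^*\mid f=0\text{ on }R\cap\ker P_J\}.
\end{equation}
We first show that uniform estimates appear by themselves once the membership in $J$ of finitely many indices is prescribed.

\begin{lemma}\label{l:baire}
There are $n_0,m\in\N$ and $C\subset[n_0]$ such that for every $J\subset\N$ with $J\cap[n_0]=C$:
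\begin{itemize}
\item[(a)] for each $\lambda\in F_J^*$ there is $\mu\in F_J^*$ with $\mu|_R=\lambda|_R$ and $\|\mu\|\le m\|\lambda|_R\|$;
\item[(b)] $\dist(y,R\cap\ker P_J)\le m\|P_Jy\|$ for each $y\in R$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\mathcal S_m\subset\{0,1\}^\N$ be the family of sets $J$ for which (a) holds for all finitely supported $\lambda\in F_J^*$. By \eqref{crt} and the open mapping theorem, these families cover $\{0,1\}^\N$.

Each $\mathcal S_m$ is closed in the product topology. Indeed, let $J_l\in\mathcal S_m$ converge to $J$, and let $\lambda\in F_J^*$ be finitely supported. For large $l$ we have $\lambda\in F_{J_l}^*$, and (a) provides $\mu_l\in F_{J_l}^*$. Any weak* cluster point of $(\mu_l)$ is supported in $J$ and has the required restriction and norm.

By Baire's theorem, some $\mathcal S_m$ contains a set of the form $\{J\mid J\cap[n_0]=C\}$. For such $J$ and arbitrary $\lambda\in F_J^*$, apply the estimate to $P_{[n]}\lambda$, which tends to $\lambda$ in norm, and take a weak* cluster point again. This proves (a).

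By the Hahn--Banach theorem, the distance in (b) equals $f(y)$ for some $f\in R^*$ with $\|f\|\le1$ that vanishes on $R\cap\ker P_J$. By \eqref{crt} and (a), $f=\mu|_R$ with $\mu\in F_J^*$ and $\|\mu\|\le m$. Hence $f(y)=\mu(P_Jy)\le m\|P_Jy\|$.
\end{proof}

Call $J$ \emph{admissible} if $J\cap[n_0]=C$, and put $C':=[n_0]\setminus C$.

\begin{lemma}\label{l:fin}
\begin{itemize}
\item[(a)] If $J$ is admissible, the finitely supported elements of $R^\perp\cap F_J^*$ are dense in this space.
\item[(b)] Let $\sigma\subset\N$. If the finitely supported elements of $R\cap F_\sigma$ form a finite-dimensional space, then $R\cap F_\sigma$ is finite-dimensional.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $\lambda\in R^\perp\cap F_J^*$ and $n\ge n_0$. The set $J\cap[n]$ is admissible. By Lemma \ref{l:baire}(a), some $\mu_n\in F^*_{J\cap[n]}$ agrees with $P_{[n]}\lambda$ on $R$ and satisfies
\[
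\|\mu_n\|\le m\|(P_{[n]}\lambda)|_R\|\le m\|P_{[n]}\lambda-\lambda\|.
\]
The functionals $P_{[n]}\lambda-\mu_n\in R^\perp\cap F_J^*$ are finitely supported and converge to $\lambda$.

(b) Neither the hypothesis nor the conclusion is affected by a finite change of $\sigma$. So we may assume $\sigma\cap[n_0]=C'$. For $n\ge n_0$ the set $\N\setminus(\sigma\cap[n])$ is then admissible. Lemma \ref{l:baire}(b) gives
\[
\dist(y,R\cap F_{\sigma\cap[n]})\le m\|y-P_{[n]}y\|\to0,\qquad y\in R\cap F_\sigma.
\]
Thus $R\cap F_\sigma$ has a dense finite-dimensional subspace.
\end{proof}

Let $R_+:=\{y\in R\mid y\ge0\}$. A nonzero $y\in R_+$ is \emph{exposed} if some $p\in F^*$ satisfies $p\ge0$ on $R_+$ and $R_+\cap\ker p=\R_+y$. The cone $R_+$ need not have a bounded base. We therefore work with a compact cap of a larger cone, a device from Choquet theory \cite{Ph2}, and then show that the point we find belongs to $F$.

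\begin{proposition}\label{p:rays}
\begin{itemize}
\item[(a)] If $y$ spans an extreme ray of $R_+$, then $R\cap F_{\supp y}$ is finite-dimensional.
\item[(b)] $R_+$ is the closed convex cone generated by its exposed elements.
\end{itemize}
\end{proposition}

\begin{proof}
(a) If $z\in R\cap F_{\supp y}$ is finitely supported, then $y\pm\eps z\in R_+$ for small $\eps$, so $z\in\R y$. Apply Lemma \ref{l:fin}(b).

(b) Suppose not. Then some $q\in F^*$ is nonpositive on all exposed elements, while $q(y^0)>0$ for some $y^0\in R_+$.

\emph{Step 1: a compact set.} The space $R^\perp\cap F^*_{\N\setminus C'}$ has finite codimension in $R^\perp$, and $\N\setminus C'$ is admissible. By Lemma \ref{l:fin}(a), $R^\perp$ is the closed span of its finitely supported elements and finitely many further elements $\theta^1,\dots,\theta^l$. Put $u:=|q|+\sum_j|\theta^j|\in F^*$. Choose $n_1<n_2<\dots$ with $\|u-P_{[n_k]}u\|\le2^{-k}$, and choose $w^0\in F^*$ with all coordinates positive. Then
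\[
w:=w^0+\sum_{k\ge1}(u-P_{[n_k]}u)\in F^*
\]
has positive coordinates, and $u_i/w_i\to0$.

Let $X$ be the space of sequences $\lambda$ with $\lambda_i/w_i\to0$, normed by $\sup_i|\lambda_i|/w_i$. It is isometric to $c_0$. It contains $q$ and all $\theta^j$, and $X\subset F^*$ by \eqref{solid}. Its dual is
\[
X^*=\Big\{y\in\R^\N\ \Big|\ \sum_iw_i|y_i|<\infty\Big\}\supset F.
\]
Write $w(y):=\sum_iw_iy_i$ for $y\in X^*$, and define
\[
\widetilde R:=\{y\in X^*\mid\lambda(y)=0\text{ for all }\lambda\in R^\perp\cap X\},\qquad
Q:=\{y\in\widetilde R\mid y\ge0,\ w(y)\le1\}.
\]
The set $Q$ is convex and weak* compact in $X^*$. Since $R^\perp\cap X$ is dense in $R^\perp$, we have $\widetilde R\cap F=R$.

\emph{Step 2: an exposed point.} The function $s(\lambda):=\max_{y\in Q}\lambda(y)$ is convex and continuous on $X$. Since $y^0/w(y^0)\in Q$, we have $\alpha:=s(q)/3>0$. By Theorem \ref{t:Mazur}, $s$ is G\^ateaux differentiable at some $q'$ with $\|q'-q\|_X<\alpha$. Every maximizer of $q'$ on $Q$ is a subgradient of $s$ at $q'$. So there is exactly one maximizer $\bar y$. We have $q'(\bar y)>2\alpha$, hence $q(\bar y)>\alpha$ and $w(\bar y)=1$. Put $p:=s(q')w-q'\in F^*$. By homogeneity,
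\begin{equation}\label{expose}
p(y)\ge0\ \text{ for }0\le y\in\widetilde R,\quad\text{with equality exactly when }y\in\R_+\bar y.
\end{equation}
If $\bar y\in F$, then $\bar y$ is an exposed element of $R_+$ with $q(\bar y)>0$, which is the desired contradiction.

\emph{Step 3: $\bar y\in F$.} Let $\sigma:=\supp\bar y$. If $z\in R\cap F_\sigma$ is finitely supported, then $\bar y\pm\eps z\ge0$ for small $\eps$, and \eqref{expose} gives $z\in\R\bar y$. By Lemma \ref{l:fin}(b), $R\cap F_\sigma$ is finite-dimensional.

The set $J^0:=C\cup\{i>n_0\mid i\notin\sigma\}$ is admissible, and $R\cap\ker P_{J^0}\subset R\cap F_{\sigma\cup C'}$ is finite-dimensional. Adding to $J^0$ finitely many indices larger than $n_0$, we obtain an admissible set $J$ such that
\[
R\cap\ker P_J\subset F_{C'}\quad\text{and}\quad J\cap\sigma\text{ is finite}.
\]
The restriction $P_J\bar y$ of $\bar y$ to $J$ is finitely supported, so it lies in $F_J$. It is annihilated by the finitely supported elements of $R^\perp\cap F_J^*$, and hence by all of them, by Lemma \ref{l:fin}(a). Since $P_JR$ is closed, $P_J\bar y=P_Jy'$ for some $y'\in R$.

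Let $i\notin J\cup C'$. Then $b_i^*$ vanishes on $R\cap\ker P_J$. By \eqref{crt}, $b_i^*-\mu\in R^\perp$ for some $\mu\in F_J^*$. The set $J\cup\{i\}$ is admissible, so Lemma \ref{l:fin}(a) yields a finitely supported $\lambda\in R^\perp\cap F^*_{J\cup\{i\}}$ with $\lambda_i\ne0$. Then
\[
0=\lambda(\bar y-y')=\lambda_i(\bar y_i-y'_i).
\]
Thus $\bar y-y'$ is supported in the finite set $C'$, and $\bar y\in F$.
\end{proof}

\begin{theorem}\label{t:lin}
Assume that RCRCQ holds at $x_0$.
\begin{itemize}
\item[(a)] If $d$ is an extreme direction, then $N$ has finite codimension in $\ker A_{J(d)}$.
\item[(b)] $\Gamma$ is the closed convex cone generated by $N$ and the exposed directions.
\item[(c)] If $I_0\subset J\subset I_0\cup I$, then $A_I(\ker A_J)$ is closed, and $\Gamma\cap\ker A_J$ is the closed convex cone generated by $N$ and the extreme directions lying in $\ker A_J$.
\end{itemize}
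\end{theorem}

\begin{proof}
Let $I_0\subset J\subset I_0\cup I$. Put $L:=\ker A_J$, $S:=-A_I|_L$ and $R:=S(L)$. For every $J'\subset\N$,
\[
P_{J'}R=A_{J\cup(J'\cap I)}(E)\cap\ker P_J,
\]
which is closed by \eqref{cJ}. So \eqref{closed} holds. The operator $S$ induces an isomorphism of $L/N$ onto $R$, and $S^{-1}(R_+)=\Gamma\cap L$. By Proposition \ref{p:rays}(b), $\Gamma\cap L$ is the closed convex cone generated by $N$ and those $d\in L$ for which $Sd$ is exposed in $R_+$.

If $p$ exposes $Sd$, then $\xi:=p\circ A_I$ is nonpositive on $\Gamma\cap L$ and vanishes there exactly on $\R_+d+N$. For $J=I_0$ we have $\Gamma\subset L$, and (b) follows. For general $J$, a decomposition $d=d'+d''$ in $\Gamma$ forces $d',d''\in L$, and then $\xi d'=0$. So $d$ is extreme, and (c) follows.

Finally, take $J=I_0$ and an extreme direction $d$. Then $Sd$ spans an extreme ray of $R_+$, and $\ker A_{J(d)}=S^{-1}(R\cap F_{\supp Sd})$. Proposition \ref{p:rays}(a) gives (a).
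\end{proof}

\section{Functional dependence}\label{s:dep}

When the kernel of $D\Phi(x_0)$ is complemented, the next lemma is a standard consequence of the inverse function theorem. We need it without that assumption, and on a neighbourhood that does not depend on $g$.

\begin{lemma}\label{l:dep}
Let $U\ni x_0$ be open in $E$, let $Y$ be a Banach space, and let $\Phi:U\to Y$ be of class $C^1$ with $D\Phi(x_0)$ onto. There is an open neighbourhood $U_0\subset U$ of $x_0$ such that $\Omega:=\Phi(U_0)$ is an open ball centred at $\Phi(x_0)$ and the following holds. If $g\in C^1(U)$ and $\ker D\Phi(x)\subset\ker Dg(x)$ for all $x\in U$, then $g=\hat g\circ\Phi$ on $U_0$ for some $\hat g\in C^1(\Omega)$.
\end{lemma}

\begin{proof}
Take $\kappa,U',W$ from Theorem \ref{t:LG}. Choose $\rho>0$ so that the closed ball $\overline\B(x_0,4\rho)$ lies in $U'\cap\Phi^{-1}(W)$ and $\|D\Phi(z)-D\Phi(z')\|\le1/(4\kappa)$ on it. Put $U_1:=\B(x_0,\rho)$.

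Let $x,x'\in U_1$ with $\Phi(x)=\Phi(x')$. We claim that $g(x)=g(x')$. Fix $\beta>0$ and apply Theorem \ref{t:Ek} to
\[
M:=\overline\B(x_0,4\rho)\cap\Phi^{-1}(\Phi(x)),\qquad\psi(z):=\|z-x'\|+\beta|g(z)-g(x)|.
\]
The resulting point $z$ satisfies $\psi(z)\le\|x-x'\|<2\rho$, so $\|z-x_0\|<3\rho$.

Suppose $u:=x'-z\ne0$. Since $\Phi(x')=\Phi(z)$, the mean value inequality gives $\|D\Phi(z)u\|\le\|u\|/(4\kappa)$. By Theorem \ref{t:LG}(b), there is $v\in\ker D\Phi(z)$ with $\|v-u\|\le\|u\|/4$. By Theorem \ref{t:LG}(a), there are points $z_t=z+tv+o(t)$ in $M$ for small $t>0$. As $Dg(z)v=0$, we obtain
\[
\psi(z_t)-\psi(z)\le-\tfrac34t\|u\|+o(t),\qquad\tfrac12\|z_t-z\|\le\tfrac58t\|u\|+o(t).
\]
This contradicts the choice of $z$. Hence $z=x'$ and $\beta|g(x')-g(x)|\le\|x-x'\|$. Since $\beta$ is arbitrary, the claim follows.

Thus $g=\hat g\circ\Phi$ on $U_1$ for a function $\hat g$ on $\Phi(U_1)$, and this set is open by Theorem \ref{t:LG}(a). Let $x\in U_1$ and $y=\Phi(x)$. By Theorem \ref{t:LG}(b), $Dg(x)=\eta(x)\circ D\Phi(x)$ for a unique $\eta(x)\in Y^*$. For $y'$ near $y$, choose $x'\in U_1$ with $\Phi(x')=y'$ and $\|x'-x\|\le\kappa\|y'-y\|$. Then, as $y'\to y$,
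\begin{gather*}
\hat g(y')-\hat g(y)=Dg(x)(x'-x)+o(\|x'-x\|)=\eta(x)(y'-y)+o(\|y'-y\|),\\
\|\eta(x')-\eta(x)\|\le\kappa\|Dg(x')-\eta(x)\circ D\Phi(x')\|\to0.
\end{gather*}
So $\hat g$ is of class $C^1$. Take a ball $\Omega\subset\Phi(U_1)$ centred at $\Phi(x_0)$, and put $U_0:=U_1\cap\Phi^{-1}(\Omega)$.
\end{proof}

\section{RCRCQ and determined directions}\label{s:det}

In the next proposition the index set is arbitrary, and no common modulus of continuity of the derivatives is assumed.

\begin{proposition}\label{p:edge}
Let $U\ni x_0$ be open in $E$, let $Y$ be a Banach space, and let $\Psi:U\to Y$ be of class $C^1$ with $D\Psi(x_0)$ onto. Put $L(x):=\ker D\Psi(x)$. Let $f_i\in C^1(U)$, $i\in T$, and $d\in E$ satisfy:
\begin{itemize}
\item[(A)] every finite subfamily of $(Df_i(x)|_{L(x)})_{i\in T}$ has constant rank on $U$;
\item[(B)] $N':=\{h\in L(x_0)\mid Df_i(x_0)h=0,\ i\in T\}$ has finite codimension in $L(x_0)$;
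\item[(C)] $\{h\in L(x_0)\mid Df_i(x_0)h\le0,\ i\in T\}=\R_+d+N'$.
\end{itemize}
Then for every $\eps>0$ there is $\delta>0$ such that for all $x\in\B(x_0,\delta)$ and $t\in(0,\delta)$ some $x'\in U$ satisfies
\[
\|x'-x-td\|\le\eps t,\qquad f_i(x')\le f_i(x)\quad\text{for all }i\in T.
\]
\end{proposition}

\begin{proof}
\emph{Step 1: reduction to $\R^k$.} Let $k$ be the codimension in (B). Choose $Z_0\subset T$ with $k$ elements such that the functionals $Df_i(x_0)|_{L(x_0)}$, $i\in Z_0$, are linearly independent. Put
\[
\Phi:=(\Psi,(f_i)_{i\in Z_0}):U\to Y\times\R^k,\qquad y_0:=\Phi(x_0),
\]
with the norm $\|(z,\tau)\|=\|z\|+|\tau|$, where $|\cdot|$ is Euclidean. The operator $D\Phi(x_0)$ is onto. By (A), applied to $Z_0$ and $Z_0\cup\{i\}$, we have $\ker D\Phi(x)\subset\ker Df_i(x)$ for all $x\in U$ and $i\in T$. Lemma \ref{l:dep} gives $f_i=\hat f_i\circ\Phi$ on $U_0$, with $\hat f_i\in C^1(\Omega)$.

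Let $c_i(y)\in\R^k$ be the partial gradient of $\hat f_i$ with respect to $\tau$. For $x\in U_0$ and $h\in L(x)$,
\[
Df_i(x)h=c_i(\Phi(x))\cdot(Df_j(x)h)_{j\in Z_0},
\]
and $h\mapsto(Df_j(x)h)_{j\in Z_0}$ maps $L(x)$ onto $\R^k$. Hence every finite subfamily of $(c_i(y))_{i\in T}$ has constant rank on $\Omega$. The vectors $c_i$, $i\in Z_0$, are the coordinate vectors. Writing $D\Phi(x_0)d=(0,\bar v)$, we get from (C)
\begin{equation}\label{ray}
\{v\in\R^k\mid c_i(y_0)\cdot v\le0,\ i\in T\}=\R_+\bar v.
\end{equation}

We claim that for every $\eps>0$, all $(z,\tau)$ near $y_0$ and all small $t>0$, there is $\tau'$ with
\begin{equation}\label{claim}
|\tau'-\tau-t\bar v|\le\eps t,\qquad\hat f_i(z,\tau')\le\hat f_i(z,\tau)\quad\text{for all }i\in T.
\end{equation}
If $\bar v=0$, take $\tau'=\tau$. Otherwise we rescale $d$ so that $|\bar v|=1$, and prove the claim in Steps 2 and 3.

\emph{Step 2: edges of finite subsystems.} By \eqref{ray}, the open sets $\{v\mid c_i(y_0)\cdot v>0\}$ cover the compact set $\{v\mid|v|=1,\ |v-\bar v|\ge\eps\}$. By compactness and continuity, there are a finite set $Z_1\supset Z_0$ and a ball $\B(y_0,2\rho)\subset\Omega$ such that
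\begin{equation}\label{trap}
y\in\B(y_0,2\rho),\quad|v|=1,\quad c_i(y)\cdot v\le0\ \ (i\in Z_1)\quad\Longrightarrow\quad|v-\bar v|<\eps.
\end{equation}

Let $Z$ be any finite set with $Z_1\subset Z\subset T$. The polyhedral cone $\{v\mid c_i(y_0)\cdot v\le0,\ i\in Z\}$ is pointed and contains $\bar v$. So it has an extreme ray. This ray is orthogonal to $k-1$ linearly independent vectors $c_{i_1}(y_0),\dots,c_{i_{k-1}}(y_0)$ with indices in $Z$. Define $u:\Omega\to\R^k$ by
\[
c\cdot u(y)=\pm\det\big(c_{i_1}(y),\dots,c_{i_{k-1}}(y),c\big),\qquad c\in\R^k,
\]
with the sign chosen so that $u(y_0)$ lies on that ray. For $k=1$ this means $u=\pm1$.

By constancy of ranks, $u$ does not vanish, and each continuous function $c_i(y)\cdot u(y)$ vanishes either everywhere or nowhere on the ball $\Omega$. Its sign is therefore constant. Thus the continuous field $v_Z:=u/|u|$ satisfies
\begin{equation}\label{field}
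c_i(y)\cdot v_Z(y)\le0\quad(i\in Z),\qquad|v_Z(y)-\bar v|<\eps,\qquad y\in\B(y_0,2\rho),
\end{equation}
where the second inequality comes from \eqref{trap}. The radius $\rho$ does not depend on $Z$.

\emph{Step 3: passage to the whole system.} Let $(z,\tau)\in\B(y_0,\rho)$ and $0<t<\rho$. By Peano's theorem, the problem $\dot\gamma=v_Z(z,\gamma)$, $\gamma(0)=\tau$, has a solution on $[0,t]$ with $|\gamma-\tau|\le t$. By \eqref{field}, each function $\hat f_i(z,\gamma(\cdot))$, $i\in Z$, is nonincreasing, and $\gamma(t)$ belongs to
\[
\Sigma_Z:=\{\tau'\mid|\tau'-\tau|\le t,\ \ |\tau'-\tau-t\bar v|\le\eps t,\ \ \hat f_i(z,\tau')\le\hat f_i(z,\tau),\ i\in Z\}.
\]
These compact sets have the finite intersection property. Any common point satisfies \eqref{claim}.

\emph{Step 4: return to $E$.} For $x$ near $x_0$ and small $t$, take $\tau'$ as in \eqref{claim} with $(z,\tau)=\Phi(x)$. Since $\Phi$ is of class $C^1$, we may assume $\|\Phi(x+td)-\Phi(x)-t(0,\bar v)\|\le\eps t$. Theorem \ref{t:LG}(a) gives $x'$ with $\Phi(x')=(z,\tau')$ and $\|x'-x-td\|\le2\kappa\eps t$. If $\delta$ is small, then $x,x'\in U_0$, so $f_i(x')\le f_i(x)$ for all $i\in T$. As $\kappa$ does not depend on $\eps$, the proof is complete.
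\end{proof}

\begin{definition}
For $J\subset\N$ let $\Lambda(J)$ be the set of $d\in E$ with the following property. For every $\eps>0$ there is $\delta>0$ such that for all $x\in\B(x_0,\delta)$ and $t\in(0,\delta)$ some $x'$ satisfies
\[
\|x'-x-td\|\le\eps t,\qquad g_i(x')=g_i(x)\ \ (i\in J),\qquad g_i(x')\le g_i(x)\ \ (i\in I).
\]
\end{definition}

The set $\Lambda(J)$ is a closed cone, and it decreases as $J$ grows. As for the Clarke tangent cone, it is convex: a step for $d$ from $x$ to $x'$, followed by a step for $d'$ from $x'$, is a step for $d+d'$.

\begin{corollary}\label{c:det}
Assume that RCRCQ holds for $I_*$. Let $d$ be a determined direction or an element of $N$, and put $J:=\{i\in I_0\cup I_*\mid a_id=0\}$. Then $d\in\Lambda(J)$.
\end{corollary}

\begin{proof}
Take $B$ and $V$ for $J$ from Definition \ref{d:R}. Apply Proposition \ref{p:edge} on $U=V$ to $\Psi=G_B$ and the family consisting of $g_i$, $i\in I$, and $\pm g_i$, $i\in J$. Condition (A) is part of RCRCQ. We have $L(x_0)=\ker A_J\subset\ker A_{J(d)}$ and $N'=N\cap\ker A_J$. So (B) follows from Theorem \ref{t:lin}(a) if $d$ is determined, and from $\ker A_{J(d)}=N$ if $d\in N$. In both cases
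\[
\Gamma\cap\ker A_J=(\R_+d+N)\cap\ker A_J=\R_+d+N',
\]
which is (C).
\end{proof}

\section{Main result}\label{s:main}

We use the following two conditions in place of (H1).
\begin{itemize}
\item[(H0)] Every exposed direction of $\Gamma$ is a limit of determined directions.
\item[(H2)] Whenever $d\in\Gamma$ and $r(t)=o(t)$, there is $\eps_0>0$ with $g_i(x_0+td+r(t))\le0$ for all $i\in I_1\setminus I$ and $t\in(0,\eps_0)$.
\end{itemize}
Condition (H0) depends only on $DG(x_0)$. Condition (H2) is (H1) restricted to the inactive constraints. It holds if these constraints are satisfied on a neighbourhood of $x_0$, in particular if there are finitely many of them.

\begin{proposition}\label{p:H1}
Assume (H1). Then (H2) holds and every extreme direction is determined, so (H0) holds. If RCRCQ also holds, then $\Gamma/N$ is finite-dimensional.
\end{proposition}

\begin{proof}
Condition (H2) is immediate. Let $d\in\Gamma$. There is $\delta>0$ such that $g_i(x_0+td')\le0$ for all $i\in I\setminus J(d)$, $t\in(0,\delta)$ and $\|d'-d\|\le\delta$. Otherwise there would be violating pairs $(t_k,d_k)$ with $t_k$ strictly decreasing to $0$ and $d_k\to d$. The function defined by $r(t_k)=t_k(d_k-d)$, and $r=0$ elsewhere, would contradict (H1).

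Dividing by $t$ and letting $t\downarrow0$, we get $a_id'\le0$ for these $i$ and $d'$. Therefore
\begin{equation}\label{box}
|a_ih|\le|a_id|\qquad\text{for }i\in I,\ h\in\ker A_{J(d)},\ \|h\|\le\delta.
\end{equation}
For such $h$ we have $d\pm h\in\Gamma$. If $d$ is extreme, it follows that $\ker A_{J(d)}=\R d+N$, so $d$ is determined.

For $i\in I$ choose $d^i\in\Gamma$ with $\|d^i\|\le1$, and with $a_id^i<0$ unless $a_i$ vanishes on $\Gamma$. Put $d:=\sum_{i\in I}2^{-i}d^i$. Then $\Gamma\subset L:=\ker A_{J(d)}$. By \eqref{box}, the operator $A_I|_L$ is compact. Under RCRCQ it has closed range, by Theorem \ref{t:lin}(c). So it has finite rank, and its kernel is $N$.
\end{proof}

The next two examples show that neither (H0) nor (H2) can be omitted. In all examples $F=\ell_2$, $I_0=\emptyset$ and $x_0=0$.

\begin{example}
Let $E=\R^2$ and
\[
g_i(s,u):=2^{-i}(\varphi_i(s)-u),\qquad\varphi_i(s):=\Big(1-\frac1i\Big)s-\frac{\arctan(is)}{i}.
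\]
The derivative $\varphi_i'(s)=1-1/i-1/(1+i^2s^2)$ lies in $[-1,1]$ and is strictly increasing in $i$. So $G$ is of class $C^1$, and any two gradients are linearly independent at every point. Thus RCRCQ+ holds. All constraints are active, so (H2) holds too.

We have $\Gamma=\{(s,u)\mid u\ge0,\ u\ge-s\}$. Since $\varphi_i(s)\to s$, we also have $\cF\subset\{(s,u)\mid u\ge s\}$. Hence $(1,0)\in\Gamma\setminus\cT_\cF(0)$. This direction is exposed, while the only determined directions are the positive multiples of $(-1,1)$.
\end{example}

\begin{example}
Let $E=\R$ and $g_i(x):=2^{-i}(x-1/i)$. Then RCRCQ holds for $I_1$, and $\Gamma=N=\R$, so (H0) holds. However, $\cT_\cF(0)=(-\infty,0]$.
\end{example}

The third example satisfies our hypotheses but not those of Theorem \ref{t:old}.

\begin{example}
Let $E=\R\times\ell_2$ and
\[
g_{2k-1}(s,u):=-u_k,\qquad g_{2k}(s,u):=u_k-2^{-k}\,\frac{\arctan(ks)}{k},\qquad k\in\N.
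\]
All constraints are active. Condition $(*)$ holds. Indeed, if $J$ contains no pair $\{2k-1,2k\}$, take $B=J$. Otherwise let $B$ consist of one pair contained in $J$ and one element of $J$ from each other pair that meets $J$.

Here $N=\{0\}$ and $\Gamma=\{(s,u)\mid0\le u_k\le2^{-k}s,\ k\in\N\}$ is the cone over a Hilbert cube. An extreme direction has $u_k\in\{0,2^{-k}s\}$ for all $k$, so it is determined. Thus (H0) holds, while (H1) fails by Proposition \ref{p:H1}. The constants $c_J$ in \eqref{cJ} are unbounded already for $J=\{2k-1,2k\}$. Since $\Gamma$ has empty interior, there is no $h$ with $\sup_ia_ih/\|a_i\|<0$.
\end{example}

\begin{theorem}\label{t:main}
Let $E$ be a Banach space, let $F$ be a Banach space with a shrinking unconditional basis, and let $G:E\to F$ be of class $C^1$. Assume that RCRCQ, (H0) and (H2) hold at $x_0\in\cF$. Then
\[
\cT_\cF(x_0)=\Gamma,
\]
and every $d\in\Gamma$ admits $r:(0,1)\to E$ with $r(t)=o(t)$ such that $x_0+td+r(t)\in\cF$ for all small $t$. Moreover:
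\begin{itemize}
\item[(a)] if every extreme direction is determined, then $r$ can be chosen so that, in addition, $g_i(x_0+td+r(t))=0$ for all $i\in J(d)$ and all small $t$;
\item[(b)] if the inactive constraints are satisfied on a neighbourhood of $x_0$, then $\cT_\cF^C(x_0)=\Gamma$.
\end{itemize}
\end{theorem}

\begin{proof}
By Corollary \ref{c:det}, the closed convex cone $\Lambda(I_0)$ contains $N$ and all determined directions. By (H0), it contains all exposed directions. Theorem \ref{t:lin}(b) gives $\Gamma\subset\Lambda(I_0)$. This proves (b).

Let $d\in\Gamma$. For $\eps=1/k$ take numbers $\delta_k$ from the definition of $\Lambda(I_0)$, strictly decreasing to $0$. For $t\in[\delta_{k+1},\delta_k)$ let $x'$ be the point corresponding to $\eps=1/k$ and $x=x_0$, and put $r(t):=x'-x_0-td$. Then $r(t)=o(t)$, and $x_0+td+r(t)$ satisfies the constraints indexed by $I_0\cup I$. By (H2), it satisfies the remaining ones for small $t$. Hence $d\in\cT_\cF(x_0)$.

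Under the assumption of (a), every extreme direction $e\in\ker A_{J(d)}$ is determined and satisfies $J(e)\supset J(d)$. By Corollary \ref{c:det}, $e\in\Lambda(J(d))$, and likewise $N\subset\Lambda(J(d))$. Theorem \ref{t:lin}(c) gives $d\in\Lambda(J(d))$. Now construct $r$ as above, using $\Lambda(J(d))$.
\end{proof}

\begin{remark}
By Propositions \ref{p:plus} and \ref{p:H1}, Theorem \ref{t:main} implies Theorem \ref{t:old}, including its last assertion.
\end{remark}

If the rank condition also covers the inactive constraints, then (H2) can be replaced by a condition on $DG(x_0)$:
\begin{itemize}
\item[(H3)] If $d=0$ or $d$ is a determined direction, then the vectors $h\in\R_+d+N$ with $a_ih=0$ for all but finitely many $i\in I_1\setminus I$ are dense in $\R_+d+N$.
\end{itemize}

\begin{theorem}\label{t:inactive}
Assume that RCRCQ holds for $I_1$ at $x_0$. If (H0) and (H3) hold, then $\cT_\cF^C(x_0)=\cT_\cF(x_0)=\Gamma$. Both (H0) and (H3) hold if the range of $DG(x_0)$ has finite codimension.
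\end{theorem}

\begin{proof}
A vector $h$ as in (H3) is determined or lies in $N$. By Corollary \ref{c:det}, $h\in\Lambda(J)$ with $J=\{i\in\N\mid a_ih=0\}$. The constraints with indices outside $J\cup I$ are finitely many and inactive, so they hold near $x_0$. Hence $h\in\cT^C_\cF(x_0)$. This cone is closed and convex, so it contains $\Gamma$ by (H3), (H0) and Theorem \ref{t:lin}(b).

Now let the range of $A:=DG(x_0)$ have finite codimension, and let $J\supset I_0$. Then $A(E)\cap\ker P_J$ is closed and has finite codimension in $F_{\N\setminus J}$. So its finitely supported elements are dense in it. By the open mapping theorem,
\begin{equation}\label{dense}
\{h\in\ker A_J\mid Ah\text{ is finitely supported}\}\text{ is dense in }\ker A_J.
\end{equation}
Let $d$ be extreme, and let $h$ belong to this set for $J=J(d)$. Then $d\pm\eps h\in\Gamma$ for small $\eps$, so $h\in\R d+N$. Hence $\ker A_{J(d)}=\R d+N$, which gives (H0). Condition (H3) follows from \eqref{dense} with $J=J(d)$ and with $J=I_0\cup I$.
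\end{proof}

\begin{remark}
Property \eqref{dense} also holds if the constants $c_J$, $J\supset I_0$, are bounded: apply \eqref{cJ} to $J\cup\{i\mid i>n\}$ and let $n\to\infty$. So (H0) and (H3) are restrictions only when no such bound exists.
\end{remark}

\section{RCRCQ and Lagrange multipliers}\label{s:KKT}

Define the multiplier cone and the \emph{Hurwicz set} (see \cite{Kur,BLR3}) by
\[
\mathcal N:=\{\lambda\in F^*\mid\lambda_i\ge0,\ i\in I,\ \ \lambda_i=0,\ i\in I_1\setminus I\},\qquad\cM:=DG(x_0)^*\mathcal N.
\]
A \emph{Lagrange multiplier} for \eqref{P} at $x_0$ is an element $\lambda\in\mathcal N$ with $Df_0(x_0)+DG(x_0)^*\lambda=0$. The polar of $\cM$ in $E$ is $\Gamma$. By the bipolar theorem, the weak* closure of $\cM$ is $\Gamma^\circ:=\{\xi\in E^*\mid\xi\le0\text{ on }\Gamma\}$.

\begin{proposition}\label{p:hur}
If $\cM$ is weakly* closed, then every exposed direction is determined. In particular, (H0) holds.
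\end{proposition}

\begin{proof}
Let $\xi$ expose $d$. Then $\xi\in\Gamma^\circ=\cM$, so $\xi=\sum_i\lambda_ia_i$ with $\lambda\in\mathcal N$. All terms of the sum $0=\xi d=\sum_i\lambda_ia_id$ are nonpositive, so $\lambda$ is supported in $J(d)$. Hence $\Gamma\cap\ker A_{J(d)}\subset\Gamma\cap\ker\xi=\R_+d+N$. The reverse inclusion is clear.
\end{proof}

\begin{theorem}\label{t:KKT}
Assume that RCRCQ and (H2) hold at $x_0$. Consider the statements:
\begin{itemize}
\item[(i)] $\cM$ is weakly* closed;
\item[(ii)] every $f_0:E\to\R$ that is Fr\'echet differentiable at $x_0$ and has a local minimum on $\cF$ at $x_0$ admits a Lagrange multiplier.
\end{itemize}
Then (i) implies the Abadie condition and (ii). If $F$ is reflexive, then (i) and (ii) are equivalent.
\end{theorem}

\begin{proof}
Assume (i). Proposition \ref{p:hur} and Theorem \ref{t:main} give $\cT_\cF(x_0)=\Gamma$. For $f_0$ as in (ii), it follows that $-Df_0(x_0)\in\Gamma^\circ=\cM$.

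Assume (ii) and let $F$ be reflexive. We first show that $\cM$ is norm closed. The idea of constructing an objective from a normal vector goes back to \cite{GT}. For $\lambda\in\mathcal N$ and $x\in\cF$ we have $\lambda(G(x))\le0=\lambda(G(x_0))$. Hence every $\xi\in\cM$ satisfies
\[
\max\{0,\xi(x-x_0)\}=o(\|x-x_0\|),\qquad x\in\cF.
\]
The same is then true for every $\xi$ in the norm closure of $\cM$. For such $\xi$ put $f_0(x):=\max\{0,-\xi(x-x_0)\}$ on $\cF$ and $f_0(x):=-\xi(x-x_0)$ elsewhere. Then $Df_0(x_0)=-\xi$, and $x_0$ minimizes $f_0$ on $\cF$. By (ii), $\xi\in\cM$.

Let $A:=A_{I_0\cup I}$, which has closed range, and let $\xi\in\Gamma^\circ$. Since $\xi$ vanishes on $N=\ker A$, we have $\xi=A^*\eta$ with $\eta\in F^*$. The convex cone $\mathcal C:=\{\lambda\in F^*\mid A^*\lambda\in\cM\}$ is norm closed. Suppose $\eta\notin\mathcal C$. By reflexivity, some $y\in F$ satisfies $\eta(y)>0$ and $\lambda(y)\le0$ for all $\lambda\in\mathcal C$. As $\mathcal C\supset\ker A^*$, we have $y=Ah$ for some $h\in E$. As $\mathcal C\supset\mathcal N$, we have $h\in\Gamma$. But $\xi h=\eta(y)>0$, a contradiction. Hence $\cM=\Gamma^\circ$, which is weakly* closed.
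\end{proof}

In finite dimensions the same argument applies to arbitrary index sets, with no assumption on how the constraints depend on the index.

\begin{corollary}
Let $U\subset\R^n$ be open, let $x_0\in U$, and let $f_i\in C^1(U)$, $i\in T$, be any family with $f_i(x_0)=0$. Assume that every finite subfamily of the gradients has constant rank on $U$, and that the convex cone generated by $\nabla f_i(x_0)$, $i\in T$, is closed. Then the tangent cone and the Clarke tangent cone to $\{x\in U\mid f_i(x)\le0,\ i\in T\}$ at $x_0$ both equal $\{d\mid Df_i(x_0)d\le0,\ i\in T\}$.
\end{corollary}

\begin{proof}
Denote the last cone by $\Gamma$ and its lineality space by $N$. A pointed closed convex cone in finite dimensions is the closed convex hull of $0$ and its exposed rays \cite[Section 18]{Rock}. So $\Gamma$ is the closed convex cone generated by $N$ and its exposed directions. These directions are determined, by the proof of Proposition \ref{p:hur}.

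Let $d$ be such a direction or an element of $N$. Among the gradients $\nabla f_i(x_0)$ orthogonal to $d$, choose a maximal linearly independent family, with index set $B$. Proposition \ref{p:edge} applies with $\Psi=(f_i)_{i\in B}$ and shows that $d$ belongs to the Clarke tangent cone. That cone is closed and convex, so it contains $\Gamma$.
\end{proof}

\end{document}
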